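# Overshoot of Boundary Pieces of ReLU Classifiers: When Robust Training Must Pass Through Complicated Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

Piwek, Klukowski and Hu observed that the number of boundary pieces of a ReLU classifier rises and then falls during training. We ask whether such an overshoot can be unavoidable, for every architecture and every continuous training method that does not forget examples. The answer depends on robustness and on the dimension. If the examples only have to stay correctly classified, two classifiers with $B$ pieces can be joined through classifiers with at most $4B+1$ pieces, in every dimension. If they have to stay robustly classified, the same holds in the plane. In dimension three, however, $\Omega(B^2/\log B)$ pieces can be necessary, while $O(B^2)$ always suffice. In large dimension $d$, moving from a constant classifier to one with $2d$ pieces can require $2^{\Omega(\sqrt d)}$ pieces. As a consequence, penalizing boundary pieces in robust training can create traps that no overparametrization removes.

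## 1 Background

A classifier acts only through its sign, so its decision boundary is a natural target for regularization. Piwek et al. (2023) proposed to measure the boundary of a ReLU network by its number of affine pieces, and computed this number by tropical geometry. In their planar experiments, robust training ends with fewer pieces than ordinary training. In both regimes the count climbs to a peak before it settles. They suggested penalizing the count directly as a long-term goal.

Whether this can work depends on the cause of the peak. If the peak is a side effect of gradient descent, a better method could avoid it. If the data force it, a penalty on the count would block the route to the simple classifiers it is meant to find. We therefore ask: *must the decision boundary become complicated on the way from one simple classifier to another?*

## 2 Boundary Complexity Along Training

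Inputs lie in a closed cube $\Omega\subset\mathbb R^d$, where $d\ge2$. A *classifier* is a continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces. These are exactly the functions computed by ReLU networks (Arora et al., 2018).

A training set $S$ is a finite set of pairs $(x,y)$ with $y\in\{-1,1\}$. For $\varepsilon\ge0$, its *data cubes* are the sets $\{x':\|x'-x\|_\infty\le\varepsilon\}$, which we assume lie in $\Omega$. A classifier $f$ *$\varepsilon$-fits* $S$ if $yf>0$ on the cube of every pair $(x,y)$. Thus $\varepsilon=0$ means zero training error, and $\varepsilon>0$ is the goal of adversarial training.

### 2.1 From Classifiers to Runs

**Definition 1.** Let $Z(f)=\{x\in\Omega:f(x)=0\}$. The *boundary count* $B(f)$ is the least number of convex polytopes of dimension at most $d-1$ whose union is $Z(f)$, where those of dimension $d-1$ must have disjoint relative interiors. We call these polytopes *pieces*. If $Z(f)$ has interior points, then $B(f)=\infty$.

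**Remark 2.** The boundary cells found by Piwek et al., intersected with $\Omega$, form one such family. Their number depends on the network representing $f$ and is at least $B(f)$. It equals $B(f)$ when the cells have dimension $d-1$ and span distinct hyperplanes.

**Definition 3.** A *run* is a family $(h_t)$ of classifiers, indexed by a compact interval and computed by one ReLU architecture whose weights are continuous in $t$. If $f$ and $g$ both $\varepsilon$-fit $S$, let
$$\operatorname{Peak}_\varepsilon(f,g)=\inf\ \sup_t B(h_t).$$
The infimum is over all runs, of any architecture, that start at $f$, end at $g$ (as functions on $\Omega$), and $\varepsilon$-fit $S$ throughout.

Here $S$ is the set of examples that the run may not forget. It can be a subset of a larger training set that $f$ does not yet fit.

### 2.2 Connecting Classifiers

Placing two networks side by side gives the run $(1-t)f+tg$, which fits every example that both ends fit. The same device lets us concatenate runs. It also joins two classifiers with identical signs without changing the boundary. Runs therefore always exist, and the only issue is their boundary count.

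Paths of low loss between solutions have been studied by Freeman and Bruna (2017), Garipov et al. (2018) and Nguyen et al. (2021). The evolution of linear regions in training has been studied by Hanin and Rolnick (2019) and Patel and Montúfar (2024). The closest work is by Brandenburg et al. (2024), who show that level sets of the 0-1 loss can be disconnected for tropical classifiers with a fixed number of terms. In our setting the model size is unrestricted. We know of no earlier bounds on the boundary complexity that a path must reach.

Several ingredients are classical. Chazelle (1984) built polyhedra with few facets that need many convex parts. Well-connected graphs force large cross-sections in the work of Kolmogorov and Barzdin, as extended by Gromov and Guth (2012). We use the routing bound for graph bisection (Leighton, 1992) and the standard coding of the baker's map by binary words. Our last construction is based on the sink function of Chattopadhyay et al. (2020) and on the negative dependence of tournament scores (Huber, 1963).

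### 2.3 Contributions

- We show that plain accuracy never forces more than a constant-factor overshoot (Proposition 5). Neither does robust accuracy in the plane (Proposition 4).
- We show that robust accuracy can force an overshoot from dimension three on. In dimension three we determine its worst-case size up to a logarithm: it is the *product* of the two boundary counts (Propositions 4 and 7).
- We show that in high dimension the overshoot can be superpolynomial, even from a constant classifier (Proposition 9).

## 3 Overshoot of ReLU Classifiers

We first build runs with few pieces, and then describe an obstruction to such runs. The longer proofs are in the appendix.

### 3.1 Sweeping

For a linear function $z$, consider
$$s_t=\max\{\min(f,g),\ \min(f,z-t),\ \min(g,t-z)\}.\tag{1}$$
This classifier has the sign of $f$ where $z>t$, and the sign of $g$ where $z<t$. On the hyperplane $z=t$ it has their common sign where $fg>0$, and it vanishes elsewhere. Increasing $t$ therefore replaces $f$ by $g$. The cost is a *seam* of new boundary on the moving hyperplane.

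**Proposition 4.** *Suppose $f$ and $g$ both $\varepsilon$-fit $S$, and $a=B(f)$ and $b=B(g)$ are finite. Then*
$$\operatorname{Peak}_\varepsilon(f,g)\le a+b+\sum_{i=0}^{d-1}\binom{a+b}{i}.$$
*For $d=2$ this bound is $2(a+b)+1$. For $d=3$ we also have $\operatorname{Peak}_\varepsilon(f,g)\le 2ab+5(a+b)+12$.*

### 3.2 Zooming

When $\varepsilon=0$, almost all of the seam can be hidden. In a thin slab around the moving hyperplane, we magnify the picture until only one piece of the seam remains in $\Omega$. The centre of magnification visits the training points one at a time.

**Proposition 5.** *In every dimension, if $f$ and $g$ both $0$-fit $S$, then*
$$\operatorname{Peak}_0(f,g)\le 2B(f)+2B(g)+1.$$

A thin slab can cross points one at a time, but it may have to cut many data cubes at once. We now show that this difficulty is real.

### 3.3 A Graph Obstruction

Let $\Gamma$ be a graph with $N\ge2$ nodes, drawn in $\Omega$ with paths as edges. A classifier has a *majority sign* if it is positive at more than half of the nodes, or negative at more than half.

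**Proposition 6.** *Suppose that*

1. *each ordered pair of nodes is assigned a connecting walk, and each edge lies on at most $\kappa$ of these walks;*
2. *each compact convex set disjoint from the data cubes meets at most $\mu$ edges.*

*If a run $\varepsilon$-fits $S$ and always has fewer than $N^2/(2\kappa\mu)$ pieces, then it always has a majority sign, and this sign never changes.*

*Proof.* Suppose $h$ $\varepsilon$-fits $S$ and has no majority sign. Delete the edges that meet $Z(h)$. The sign of $h$ is constant on each remaining component, so each component has at most $N/2$ nodes. At least $N^2/2$ ordered pairs are therefore disconnected, and at least $N^2/(2\kappa)$ edges were deleted. Every piece avoids the data cubes, so $B(h)\ge N^2/(2\kappa\mu)$.

Hence the run has a majority sign at all times. The times of positive majority and the times of negative majority are disjoint open sets covering an interval, so one of them is empty. ∎

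### 3.4 Three Dimensions

We place the negative data on $O(m)$ walls, and the positive data on $O(n)$ walls that cross them. No data lie near the crossings. One classifier wraps the negative walls and is positive elsewhere. The other wraps the positive walls and is negative elsewhere. A run between them must flip the sign in the roughly $mn$ corridors between the walls.

If the corridors formed a straight grid, they could be flipped cheaply, one row at a time. We instead lead them around a solid torus and reconnect them by the baker's map. Each wall keeps bounded complexity, but the corridors now form a de Bruijn graph, which has no small bisection.

**Proposition 7.** *There is an absolute constant $C$ with the following property. For all powers of two $m,n\ge2$, there are $\varepsilon>0$, a training set $S$ in $\mathbb R^3$, and classifiers $f,g$ that $\varepsilon$-fit $S$, such that*
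$$B(f)\le Cm,\qquad B(g)\le Cn,\qquad \operatorname{Peak}_\varepsilon(f,g)\ge\frac{mn}{C\log_2(mn)}.$$
*Moreover, a run from $f$ that $\varepsilon$-fits $S$ and stays below this last bound always has at least $m/C$ pieces.*

This matches Proposition 4 up to the logarithm. Adding unused coordinates gives the same lower bound for every $d\ge3$.

**Example 8.** Take $m=n^2$ with $n$ large. Then $f$ has $\Theta(n^2)$ pieces, while a robust classifier with $O(n)$ pieces exists. To improve on $f$ by more than a constant factor without losing robustness, a run must first climb to $\Omega(n^3/\log n)$ pieces.

### 3.5 High Dimensions

In dimension three, Proposition 4 rules out a large overshoot when one end is constant. This fails in high dimension.

**Proposition 9.** *Let $n\ge5$, $d=\binom n2$ and $\Omega=[-3,3]^d$. There are a set $S$ of $n$ negative examples and a classifier $g$ that $1$-fits $S$, such that for $f\equiv-1$,*
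$$B(f)=0,\qquad B(g)\le2d,\qquad \operatorname{Peak}_1(f,g)\ge\frac1d\Big(\frac{32}{29}\Big)^{n-2}=2^{\Omega(\sqrt d)}.$$

For the same data and the same ends, Proposition 5 gives $\operatorname{Peak}_0(f,g)\le4d+1$.

**Remark 10.** The final classifier need not be prescribed. In both constructions, $g$ also robustly fits a majority of the nodes of $\Gamma$, labelled opposite to $f$. Add these nodes to the training set. By Proposition 6, *every* run from $f$ that keeps robustly fitting $S$ and eventually classifies the added points correctly must reach the stated peak. Yet $g$ robustly fits the enlarged set with few pieces.

## 4 Discussion

In the plane, where the rise and fall of the boundary count was observed, it can be avoided up to a constant factor. From dimension three on, the data can force it as soon as robustness must be preserved.

**Limitations and extensions.** (1) A logarithmic gap remains for $d=3$, and the growth exponent for fixed $d\ge4$ is open. (2) Our lower bounds concern worst-case data and continuous runs that never forget. They do not predict how stochastic gradient descent behaves on natural data. (3) Our upper bounds allow the architecture to grow. (4) Our lower bounds on the peak also hold for the cell count in Remark 2. The upper bounds, including those for the two ends, are proved only for the geometric count $B$. Convexity of the pieces is essential to our proofs.

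**Penalizing boundary pieces.** The path norm, which sums the absolute products of weights along all paths, changes affinely along the side-by-side run of Section 2.2. It therefore creates no barrier between solutions of equal depth in a wide enough network. Example 8 shows that the boundary count does create barriers, at every width and depth. A method that is guaranteed to escape them must sometimes give up robustness on learned examples, let the count grow substantially, or move discontinuously.

## Appendix

### Proof of Proposition 4

Fix pieces for $f$ and $g$, and a hyperplane containing each piece. Choose $z$ nonconstant on each of these hyperplanes, on each edge of a piece, and on each edge of $\Omega$.

The classifiers (1) form a run. Each has the common sign of $f$ and $g$ wherever $fg>0$, so it $\varepsilon$-fits $S$. On $\Omega$, it has the sign of $f$ when $t<\min_\Omega z$ and the sign of $g$ when $t>\max_\Omega z$. Its boundary is
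$$Z(s_t)=\big(Z(f)\cap\{z\ge t\}\big)\ \cup\ \big(Z(g)\cap\{z\le t\}\big)\ \cup\ \Sigma_t,\tag{2}$$
where the seam $\Sigma_t$ is the closure of $\{x\in\Omega:z(x)=t,\ f(x)g(x)<0\}$.

The first two sets need at most $a+b$ pieces. Those of dimension $d-1$ have their relative interiors off the hyperplane $z=t$. The $a+b$ chosen hyperplanes cut the slice $\Omega\cap\{z=t\}$ into at most $\sum_{i<d}\binom{a+b}{i}$ convex cells, and $\Sigma_t$ is a union of closed cells. This proves the general bound.

For $d=3$, each piece meets the slice in at most a segment. No edge is parallel to the slice, so segments from the same classifier have disjoint relative interiors. Mark the corners of the slice, the endpoints of all sections, and all crossings of segments. There are at most $V=6+2(a+b)+ab$ marked points. The segments extend to a triangulation of the slice on these points, which has at most $2V$ triangles. The seam is a union of triangles, so $B(s_t)\le a+b+2V$. (If the slice is a single point, the seam needs at most one piece.) ∎

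### Proof of Proposition 5

Assume that $a=B(f)$ and $b=B(g)$ are finite.

**Making room.** Let $o$ be the centre of $\Omega$. Replace $f(x)$ by $f(o+\lambda(x-o))$, with $\lambda$ decreasing slightly from $1$, and do the same for $g$. These runs $0$-fit $S$ and do not increase the counts. We may therefore assume that $f$ and $g$ have at most $a$ and $b$ pieces in a cube $\Omega'$ containing $\Omega$ in its interior.

Let $\mathcal H$ be a finite set of hyperplanes containing these pieces. Choose $z$ injective on the training points $x_i$, and nonconstant on each member of $\mathcal H$ and each edge of $\Omega$. Let $U_i\subset\Omega'$ be an open ball about $x_i$ on which both classifiers have the label of $x_i$.

**The centre of the zoom.** Choose a polygonal path $p(t)$, $t_0\le t\le t_1$, in the interior of $\Omega'$ such that
$$z(p(t))=t,\qquad t_0<\min_\Omega z,\qquad t_1>\max_\Omega z,\qquad p(z(x_i))\in U_i .$$
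Pairwise intersections of members of $\mathcal H$ have codimension at least two, so a perturbation of the path avoids them. By compactness, there is $\rho>0$ such that every ball of radius $\rho$ centred on the path meets at most one member of $\mathcal H$.

Choose $\delta>0$ such that $t_0+\delta<\min_\Omega z$, $t_1-\delta>\max_\Omega z$, and $p(t)\in U_i$ whenever $|t-z(x_i)|\le\delta$. Then choose $M>0$ with $\operatorname{diam}(\Omega')/(1+M\delta)<\rho$.

**The run.** Put
$$w_t(x)=1+M\max\{0,\delta-|z(x)-t|\},\qquad \psi_t(x)=p(t)+\frac{x-p(t)}{w_t(x)},\qquad h_t=w_t\cdot(s_t\circ\psi_t).$$
Both $w_t$ and $w_t\psi_t=x+(w_t-1)p(t)$ are computed by ReLU networks. For $w>0$, the function $(y,w)\mapsto w\,s_t(y/w)$ is computed by the network for $s_t$ with every bias multiplied by the input $w$. Hence $(h_t)$ is a run. On $\Omega$, it starts with the sign of $f$ and ends with the sign of $g$.

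The point $\psi_t(x)$ lies on the segment from $x$ to $p(t)$. So $\psi_t(\Omega)\subset\Omega'$, and each $x_i$ is either fixed or moved within $U_i$. Thus $h_t$ $0$-fits $S$.

**Counting.** The levels $z=t-\delta$, $z=t$ and $z=t+\delta$ cut $\Omega$ into at most four convex zones. On each zone, $w_t$ agrees with an affine function whose value at $p(t)$ is $1$ or $1+M\delta$. Hence $\psi_t$ agrees there with an invertible projective map whose denominator is positive on the zone. This map sends level sets of $z$ to level sets of $z$, and it preserves the sign of $z-t$.

The preimage of a piece within a zone is therefore a convex polytope of no larger dimension, and full-dimensional pieces keep disjoint relative interiors. By the sign description of (1), the two upper zones contribute at most $2a$ pieces and the two lower zones at most $2b$.

What remains is the closure of the part of the slice $\Omega\cap\{z=t\}$ where $(fg)\circ\psi_t<0$. The image of the slice lies within distance $\rho$ of $p(t)$. So the zeros of $(fg)\circ\psi_t$ in the slice lie in a single hyperplane transverse to it. The remaining set is thus empty, one closed side of that hyperplane within the slice, or the whole slice. It needs at most one piece. ∎

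### Proof of Proposition 7

All implied constants below are absolute. The radius $\varepsilon$ is taken sufficiently small in terms of $m$ and $n$.

**Step 1: two tubes.** The solid torus $[0,1]^2\times(\mathbb R/2\mathbb Z)$ is an annulus times an interval. Fix a piecewise affine embedding of it in the interior of $\Omega$. Call its last coordinate the *height*, and call its section at height $0=2$ the *gluing square*.

For $c\in\{0,1\}$, place the rectangles
$$\Big[\frac c2,\frac{c+1}2\Big]\times[0,1],\qquad \Big[\frac{2c}3,\frac{2c+1}3\Big]^2,\qquad [0,1]\times\Big[\frac c2,\frac{c+1}2\Big]$$
at heights $0$, $1$ and $2$. Tube $c$ is the union of the two convex hulls of consecutive rectangles. The tubes are separated by the first coordinate at heights in $(0,1]$, and by the second at heights in $[1,2)$. So they meet only in the gluing square.

Each convex hull is combinatorially a cube. Barycentric subdivision therefore gives a piecewise affine, height-preserving parametrization $\varphi_c$ of tube $c$ by the box $Q=[0,m]\times[0,n]\times[0,2]$. It is injective except for identifications between the two end faces. In the coordinates of the gluing square,
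$$\varphi_c(u,v,0)=\Big(\frac{cm+u}{2m},\frac vn\Big),\qquad \varphi_c(u,v,2)=\Big(\frac um,\frac{cn+v}{2n}\Big).\tag{3}$$
We regard $\varphi_c$ as a map into $\Omega$. It depends on $m,n$ only through a rescaling of $Q$. Hence it is affine on each simplex of a triangulation of $Q$ with $O(1)$ simplices.

**Step 2: data and classifiers.** The *negative walls* of $Q$ are its sections $u=\text{const}$ with $u\in\mathbb Z+\{0,\frac1{10}\}$. The *positive walls* are its sections $v=\text{const}$ with $v\in\mathbb Z$. Let $E^-$ and $E^+$ be the unions of their images under $\varphi_0$ and $\varphi_1$. With distances in $\ell_\infty$, set
$$D^\pm=\{x\in E^\pm:\operatorname{dist}(x,E^\mp)\ge4\varepsilon\},$$
$$f=\operatorname{dist}(\cdot,E^-)-2\varepsilon,\qquad g=2\varepsilon-\operatorname{dist}(\cdot,E^+).$$
Both functions are piecewise affine. Let $S$ consist of finitely many points of $D^\pm$, labelled $\pm1$, whose cubes cover $D^\pm$. On negative cubes $f,g\le-\varepsilon$, and on positive cubes $f,g\ge\varepsilon$. So both classifiers $\varepsilon$-fit $S$.

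The image of a wall consists of $O(1)$ convex polygons, possibly degenerate, each with at most four sides. Images of different negative walls meet only in the gluing square. There their traces are parallel, with $O(1)$ traces on each line. So $E^-$ is a union of $O(m)$ polygons, each meeting $O(1)$ others. For small $\varepsilon$, their closed $2\varepsilon$-neighbourhoods also meet $O(1)$ others each. These neighbourhoods are convex polytopes with $O(1)$ facets, and $Z(f)$ is the union of their boundaries minus the union of their interiors.

Order these polytopes. Cut the faces of each into $O(1)$ relatively open convex cells, using the facet planes of the polytopes it meets. Keep a cell if it lies in no interior and on the boundary of no earlier polytope. The kept cells partition $Z(f)$, so $B(f)=O(m)$. Likewise $B(g)=O(n)$.

**Step 3: the graph.** For $0\le i<m$ and $0\le j<n$, *corridor* $(c,i,j)$ is the part of tube $c$ with $i\le u\le i+1$ and $j\le v\le j+1$. Its node is $\varphi_c(i+\frac12,j+\frac12,1)$. There are $N=2mn$ nodes.

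Divide the gluing square into a $2m\times2n$ grid, indexed from zero. By (3), the centre of cell $(I,J)$ lies at the ends of two corridors:

- at the bottom of $(c,i,\lfloor J/2\rfloor)$, where $I=cm+i$;
- at the top of $(c',\lfloor I/2\rfloor,j')$, where $J=c'n+j'$.

Join this centre to both nodes by segments in the coordinates of $Q$. This gives one edge of $\Gamma$ for each cell, and four half-edges in each corridor.

Along every half-edge, the fractional parts of $u$ and $v$ lie in $[\frac14,\frac34]$. So $\Gamma$ is disjoint from $E^+\cup E^-$. For small $\varepsilon$, we have $f>0>g$ within distance $\varepsilon$ of every node.

Write $m=2^k$, $n=2^l$ and $\ell=k+l+1$. Let subscripts denote binary digits, with digit $0$ the least significant. Encode node $(c,i,j)$ and edge $(I,J)$ by the words
$$i_0\cdots i_{k-1}\,c\,j_{l-1}\cdots j_0\qquad\text{and}\qquad I_0\cdots I_k\,J_l\cdots J_0 .$$
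The two ends of an edge are obtained by deleting its last letter and by deleting its first letter. Thus $\Gamma$ is the de Bruijn graph on binary words of length $\ell$.

Join node $x$ to node $y$ through the successive length-$\ell$ subwords of the concatenation $xy$. A given edge is used at a given step by $2^{\ell-1}$ ordered pairs. So we may take $\kappa=\ell N/2$.

**Step 4: convex sets meet few edges.** Fix $c$, and let $F^\pm=\varphi_c^{-1}(E^\pm)$. By (3), these sets have the following form.

- $F^+$ consists of the positive walls and some full sections $v=\text{const}$ of the two end faces. On $F^+$ we have $v\in\frac12\mathbb Z$.
- $F^-$ consists of the negative walls and some full sections $u=\text{const}$ of the two end faces. On $F^-$ we have $u\in U:=\frac12\mathbb Z+\{0,\frac1{20},\frac1{10},\frac15\}$.

For a segment in $Q$, let $\Delta u$ and $\Delta v$ be the lengths of its ranges in $u$ and $v$.

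*Claim.* For small $\varepsilon$, if a segment starts in $\varphi_c^{-1}(\Gamma)$ and its image avoids $D^+\cup D^-$, then $\Delta u<10$ and $\Delta v<10$.

Suppose not. Take counterexamples with $\varepsilon\to0$ that converge to a segment $\sigma$. It starts in $\varphi_c^{-1}(\Gamma)$ and has $\max(\Delta u,\Delta v)\ge10$. Say that $\sigma$ *crosses* a wall if its endpoints lie strictly on opposite sides of it.

Every crossing of a negative wall lies in $F^+$. Otherwise the approximating segments would cross the same wall at points whose images stay a fixed distance from $E^+$. Those images would eventually lie in $D^-$. Similarly, every crossing of a positive wall lies in $F^-$.

If $\sigma$ crosses a negative wall, then $v$ is not constant on $\sigma$. To see this, note that the crossing lies on a positive wall or on a section of an end face contained in $F^+$. In the second case all of $\sigma$ lies in that end face. In both cases, constant $v$ would give $\sigma\subset F^+$, whereas $\Gamma$ avoids $E^+$. In the same way, if $\sigma$ crosses a positive wall, then $u$ is not constant.

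If $\Delta u>2$, then $\sigma$ crosses two walls $u=i$ and $u=i+\frac1{10}$. The values of $v$ at these crossings are distinct elements of $\frac12\mathbb Z$, so $\Delta v\ge5\Delta u>10$. If $\Delta u\le2$, then $\Delta v\ge10\ge5\Delta u$.

In either case, $\sigma$ crosses five consecutive positive walls. The values of $u$ at these crossings lie in $U$ and form an arithmetic progression with nonzero step of size at most $\frac15$. But $U$ consists of clusters of four points separated by gaps of $\frac3{10}$. This contradiction proves the claim.

Now let $K$ be a convex set disjoint from the data cubes, and hence from $D^+\cup D^-$. For each simplex $T$ of Step 1, the set $T\cap\varphi_c^{-1}(K)$ is convex. By the claim, it meets half-edges in at most $11^2$ corridors. Summing over the simplices and both tubes gives $\mu=O(1)$.

**Step 5: conclusion.** The majority signs of $f$ and $g$ differ. Proposition 6 gives
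$$\operatorname{Peak}_\varepsilon(f,g)\ge\frac{N}{\ell\mu}=\Omega\Big(\frac{mn}{\log_2(mn)}\Big).$$

Now consider a run from $f$ that $\varepsilon$-fits $S$ and stays below this bound. By Proposition 6, each classifier $h$ on it is positive at more than half of the nodes. So for some $c$ and $j$, it is positive at more than $m/2$ nodes of the polygonal line $u\mapsto\varphi_c(u,j+\frac12,1)$.

Between consecutive nodes, this line meets a negative wall at a point outside $E^+$. For small $\varepsilon$ that point is in $D^-$, so $h$ is negative there. The zeros of $h$ on the line therefore form at least $m$ components. The line consists of $O(1)$ segments, and a piece meets each segment in an interval. Hence $B(h)=\Omega(m)$. ∎

### Proof of Proposition 9

**Data and classifiers.** Index the coordinates by pairs $i<j$ of $n$ players, and write $x_{ji}=-x_{ij}$. Put $\gamma=1/(4\sqrt n)$. The $i$-th negative example has $x_{ij}=1+2\gamma$ for all $j\ne i$, and all its other coordinates are zero. Its cube of radius $1$ lies in $\Omega$ and contains $O_i\cap[-1,1]^d$, where
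$$O_i=\{x:x_{ij}\ge2\gamma\text{ for all }j\ne i\}.$$

Let
$$g(x)=\min_i\max_{j\ne i}(\gamma-x_{ij}).$$
Then $g\le-\gamma$ on every data cube. The zero set of $g$ is the union of the boundaries of the $n$ sets $\{x:x_{ij}\ge\gamma\text{ for all }j\ne i\}$. These sets are pairwise disjoint and have $n-1$ facets each. So $B(g)\le n(n-1)=2d$.

**The graph.** Let $\Gamma$ be the edge graph of $[-1,1]^d$, with $N=2^d$ nodes. Correcting coordinates in a fixed order joins each ordered pair of nodes, and each edge is used by $\kappa=N$ pairs.

A node is a tournament in which $i$ beats $j$ when $x_{ij}=1$. If no player beats all the others, then $g\ge\gamma$ on the whole cube of radius $1$ about that node. The remaining nodes make up a fraction $n2^{1-n}<\frac12$. Thus $g$ has a positive majority, while $f\equiv-1$ has a negative one.

**Convex sets meet few edges.** Let $K$ be compact, convex and disjoint from the data cubes. We may intersect $K$ with $[-1,1]^d$ and assume it is nonempty. It is then strictly separated from each $O_i$ by a hyperplane. A linear function bounded below on $O_i$ is a nonnegative combination of the $x_{ij}$ with $j\ne i$. So there are weights $w_{ij}\ge0$ with $\sum_{j\ne i} w_{ij}=1$ such that
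$$X_i:=\sum_{j\ne i}w_{ij}x_{ij}<2\gamma\quad\text{on }K.$$

Take a uniformly random node, and let $A_i$ be the event $X_i<2\gamma$. We have $\mathbb EX_i^2\ge1/n$ and $\mathbb EX_i^4\le3(\mathbb EX_i^2)^2$. The Paley–Zygmund inequality gives
$$\mathbb P\big(X_i^2\ge\tfrac14\mathbb EX_i^2\big)\ge\tfrac3{16}.$$
Since $X_i$ is symmetric and $2\gamma=1/(2\sqrt n)$, it follows that $\mathbb P(A_i)\le29/32$.

For every set $R$ of players,
$$\mathbb P\Big(\bigcap_{i\in R}A_i\Big)\le\prod_{i\in R}\mathbb P(A_i).\tag{4}$$
To prove (4), replace $x_{ji}=-x_{ij}$ by an independent random sign, one pair at a time. Given all other variables, the indicator of $A_i$ is nonincreasing in $x_{ij}$, that of $A_j$ is nondecreasing, and no other event depends on it. The two indicators have nonpositive covariance, so the replacement does not decrease the left side of (4). After all replacements the events are independent, with unchanged probabilities.

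Suppose $K$ meets an edge in direction $\{i,j\}$. For each of the other $n-2$ players $k$, the function $X_k$ is constant along that edge. Hence both endpoints lie in $A_k$. By (4), there are at most $\frac N2(29/32)^{n-2}$ such edges in each direction. We may therefore take $\mu=\frac{dN}2(29/32)^{n-2}$, and Proposition 6 gives
$$\operatorname{Peak}_1(f,g)\ge\frac{N^2}{2\kappa\mu}=\frac1d\Big(\frac{32}{29}\Big)^{n-2}.\qquad∎$$
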